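# Log-normal tails in exponential autoregressive models with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponential autoregressive model is a varying coefficient model whose threshold variable is the previous response. Its coefficients are smooth and bounded, so Gaussian errors might be expected to produce Gaussian tails. We consider models of any order with a stable outer regime, driven by stationary Gaussian errors whose covariance eigenvalues are bounded away from zero and infinity. For almost every choice of coefficients, either the stationary tail is of Gaussian order or $\log\mathbb P(|Y_t|>y)\sim-(\log y)^2/(2\chi)$. The second case occurs on a set of positive measure for every order $p\ge3$. We identify $\chi$ through a deterministic optimization problem, and it does not depend on the error covariance. In an exceptional second-order family, by contrast, the error correlation alone can decide whether a stationary solution exists.

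**Keywords:** varying coefficient models; exponential autoregression; correlated errors; log-normal tails; stationarity

**Mathematics Subject Classification:** 62M10, 60G10, 60G70

## 1. Introduction

A varying coefficient model describes nonlinear dynamics when its regressors and threshold variable are lagged responses. The exponential autoregressive (EXPAR) model of Haggan and Ozaki [1] is a standard example, often used to test estimators of the coefficient functions [2]. Liu and Yin [3] studied B-spline estimation with a general error covariance matrix $\mathbf V$. They assumed stationarity, moment bounds and a bounded threshold variable, and their Example 4.2 is an EXPAR model with Gaussian autoregressive errors. In such a model the threshold variable is unbounded, and its tail determines both its moments and the range that the knots must cover. We therefore ask how heavy this tail is, and how it depends on $\mathbf V$.

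The model is

$$Y_t=\sum_{j=1}^p\{a_j+b_jG(Y_{t-1})\}Y_{t-j}+\epsilon_t,\qquad G(u)=e^{-\gamma u^2},\quad\gamma>0.\tag{1.1}$$

We call $\mathbf a=(a_1,\dots,a_p)^\top$ the outer regime and $\mathbf a+\mathbf b$ the inner regime.

Earlier work has mainly concerned ergodicity. Chen and Tsay [4] gave a sufficient condition in terms of the suprema of the coefficient functions. Liebscher [5] and Kheifets and Saikkonen [6] used the joint spectral radius of the regimes. These conditions require a stable inner regime, which the example in [3] does not have. Cline and Pu [7, 8] showed that the stability of a nonlinear autoregression can depend on the law of its independent errors. Random environments and autoregressive noise were treated by Truquet [9] and by Gerencsér and Rásonyi [10], respectively. As for tails, independent random coefficients typically give power laws when they can expand [11] and thin tails when they cannot [12]. Moment conditions for threshold AR-ARCH models are given in [13].

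We find an intermediate behavior, which to our knowledge has not been reported for this model. Under the assumptions of Section 3.1, and outside a null set of coefficients, the tail is of either Gaussian or log-normal type. We determine the log-normal constant exactly. Neither the type nor this constant depends on $\mathbf V$ or $\gamma$. The log-normal case lies entirely outside the region covered by the conditions of [4–6] described above. The null set cannot be ignored: on it, changing the error correlation while keeping the marginal error law can destroy or restore stationarity.

Section 2 defines the two exponents that govern the tail. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All remaining proofs are in the Appendix.

## 2. The limiting system

Let $\mathbf S_t=(Y_t,\dots,Y_{t-p+1})^\top$ and $\boldsymbol\iota=(1,0,\dots,0)^\top$. Let $\mathbf A(g)$ be the companion matrix with first row $(\mathbf a+g\mathbf b)^\top$, and put $\mathbf A=\mathbf A(0)$. Then

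$$\mathbf S_t=\mathbf A\mathbf S_{t-1}+(\kappa_t+\epsilon_t)\boldsymbol\iota,\qquad\kappa_t=G(Y_{t-1})\mathbf b^\top\mathbf S_{t-1}.\tag{2.1}$$

The impulse response of the outer regime is $\psi_k=\boldsymbol\iota^\top\mathbf A^k\boldsymbol\iota$.

On a large scale, $G$ vanishes except at the origin, where it takes all values between 0 and 1. As in the set-valued treatment of discontinuous systems [14], we define an *orbit* of length $n$ to be a sequence

$$\mathbf x_t=\mathbf A(g_t)\mathbf x_{t-1},\qquad g_t\in[0,1],\qquad g_ty_{t-1}=0,\qquad1\le t\le n,$$

where $\mathbf x_t=(y_t,\dots,y_{t-p+1})^\top$. A time with $g_t>0$ is a *switch*. The *cost* of the orbit is

$$W_n=\sum_{t=1}^nw(g_t),\qquad w(0)=0,\quad w(1)=\tfrac12,\quad w(g)=1\ \text{ for }0<g<1.$$

These weights have a simple meaning. To steer a series of size $R$ back to a neighborhood of zero, the value $G(Y_{t-1})$ must be accurate to within $1/R$. This has probability of order $R^{-1}$, or $R^{-1/2}$ at the maximum of $G$.

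Let $M_n$ be the largest $|\mathbf x_n|$ over orbits with $|\mathbf x_0|=1$. It is submultiplicative in $n$. Define

$$\varrho=\inf_nM_n^{1/n},\qquad\chi=\inf\Big\{\theta>0:\ \sup|\mathbf x_n|e^{-\theta W_n}<\infty\Big\},\tag{2.2}$$

where the supremum is over orbits of all lengths with $|\mathbf x_0|=1$. Thus $\varrho$ is a constrained joint spectral radius, and $\chi$ is the largest logarithmic growth per unit cost. Both depend only on $(\mathbf a,\mathbf b)$.

If $\mathbf A$ has spectral radius below one, choose $\lambda<1<C_0$ with $\|\mathbf A^k\|\le C_0\lambda^k$ and $\|\mathbf A(g)\|\le C_0\lambda$. An orbit has at most $2W_n$ switches, so

$$|\mathbf x_n|\le C_0^{4W_n+1}\lambda^n|\mathbf x_0|.\tag{2.3}$$

Hence $\chi<\infty$. Also $\chi\ge\log\varrho$, because $W_n\le n$.

## 3. Asymptotic property

### 3.1. Assumptions

Condition (A1) is the covariance condition of [3] for stationary Gaussian errors. Condition (A4) holds for almost every $\mathbf a$. It implies (A3), since each $\psi_k$ is a nonzero integer polynomial in $\mathbf a$.

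**(A1)** The errors are centered, stationary and Gaussian. For every $n$, the eigenvalues of $\mathbf V=\operatorname{Cov}(\epsilon_1,\dots,\epsilon_n)$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

**(A2)** The spectral radius of $\mathbf A$ is less than one.

**(A3)** $\psi_k\ne0$ for all $k\ge0$.

**(A4)** $a_1,\dots,a_p$ are algebraically independent over $\mathbb Q$.

Under (A1), the spectral density is bounded away from zero and infinity. The errors are therefore a causal moving average of their i.i.d. $N(0,\sigma^2)$ innovations $e_t$, and the inverse filter $(\pi_i)_{i\ge0}$ is square summable.

Solutions are always taken to be nonanticipative: $(Y_t,\epsilon_t)$ is adapted to a filtration $(\mathcal F_t)$ with $e_{t+1}$ independent of $\mathcal F_t$. A solution is stationary if $(Y_t,\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary.

### 3.2. Theoretical results

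**Theorem 3.1.** *Assume (A1) and $\varrho<1$. A stationary solution exists, and every stationary solution satisfies $-\log\mathbb P(|Y_t|>y)\asymp y^2$ as $y\to\infty$.*

The next theorem is the main result.

**Theorem 3.2.** *Assume (A1)–(A3). A stationary solution exists, and every stationary solution satisfies*

$$\limsup_{y\to\infty}\frac{\log\mathbb P(|Y_t|>y)}{(\log y)^2}\le-\frac1{2\chi},\tag{3.1}$$

*where $1/0=\infty$. If also (A4) holds and $\varrho>1$, then $0<\chi<\infty$ and*

$$\lim_{y\to\infty}\frac{\log\mathbb P(|Y_t|>y)}{(\log y)^2}=-\frac1{2\chi},\qquad\frac{\log\max_{1\le t\le N}|Y_t|}{\sqrt{2\chi\log N}}\xrightarrow{\ \mathbb P\ }1\quad(N\to\infty).\tag{3.2}$$

Under (3.2), all moments are finite, but $\mathbb E\exp(c|Y_t|^s)=\infty$ for all $c,s>0$.

**Corollary 3.3.** *For almost every $(\mathbf a,\mathbf b)$ satisfying (A2), either the conclusion of Theorem 3.1 holds for all $\gamma$ and all errors satisfying (A1), or (3.2) holds for all of them. For every $p\ge3$, both cases have positive measure.*

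When (A3) fails, the error covariance can become decisive.

**Theorem 3.4.** *Assume (A1), and consider*

$$Y_t=\beta(Y_{t-1})Y_{t-2}+\epsilon_t,\qquad\beta=a+bG,\quad|a|<1,\quad ab>0.$$

*Let $v=\operatorname{Var}(\sum_{i\ge0}a^i\epsilon_{-2i})$ and $\Lambda(v)=\mathbb E\log|\beta(\sqrt vZ)|$, where $Z\sim N(0,1)$.*

*(i) If $\Lambda(v)>0$, there is no stationary solution.*

*(ii) If $\Lambda(v)<0$, a stationary solution exists. If moreover $|a+b|>1$, every stationary solution satisfies $\mathbb P(|Y_t|>y)\ge y^{-C}$ for some $C$ and all large $y$.*

### 3.3. Computational aspects

A single inequality $M_n<1$ proves $\varrho<1$. A single orbit with $\mathbf x_n=z\mathbf x_0\ne0$ and $|z|>1$ proves $\varrho>1$.

Let $p=2$ and assume (A2) and (A3). If $y_{t-1}=0$, then either $\mathbf x_t=0$, or $y_{t+k}=\psi_ky_t\ne0$ for all $k\ge0$. At most one switch therefore has any effect, and $\varrho<1$. For $p=3$, the constant $\chi$ is explicit on a set with nonempty interior, and (A4) is not needed there.

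**Theorem 3.5.** *Assume (A1) and $p=3$. Let $a_1,a_2,a_3>0$ and $r=a_3/a_1$. Suppose that*

$$r>1,\qquad r(a_1+a_2+a_3)\le1,\qquad a_2+b_2<-r.$$

*Then $\chi=\log r$, a stationary solution exists, and every stationary solution satisfies (3.2).*

## 4. Examples and discussion

We take $\gamma=1$ throughout this section.

**Example 4.1.** The EXPAR model in [3] has $\mathbf a=(0.6,-0.4)^\top$ and the explosive inner regime $(1.5,-1.6)^\top$. Condition (A2) holds. The numbers $n_k=5^k\psi_k$ satisfy $n_k=3n_{k-1}-10n_{k-2}$ with $n_0=1$ and $n_1=3$. They are all odd, so (A3) holds. By Section 3.3 and Theorem 3.1, this model has a stationary solution with tails of Gaussian order for all errors satisfying (A1).

**Example 4.2.** Consider

$$Y_t=(0.25+1.65e^{-Y_{t-1}^2})Y_{t-1}+(0.1-1.5e^{-Y_{t-1}^2})Y_{t-2}+0.3Y_{t-3}+\epsilon_t.$$

A linear autoregression with coefficients $(\beta_1,\beta_2,0.3)$ is stable if $\beta_1+\beta_2<0.7$, $\beta_2-\beta_1<1.3$ and $|\beta_2+0.3\beta_1|<0.91$. Both regimes meet these convex conditions, so every $\mathbf A(g)$ with $0\le g\le1$ is stable. Nevertheless, under (A1), Theorem 3.5 gives

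$$\log\mathbb P(|Y_t|>y)\sim-\frac{(\log y)^2}{2\log1.2}.$$

**Example 4.3.** In Theorem 3.4, let $|a|=0.5$ and $|b|=0.6$. Let the errors be AR(1) with coefficient $\rho$ and marginal variance $\tau^2$. Then

$$v=\frac{\tau^2(1+a\rho^2)}{(1-a^2)(1-a\rho^2)},\qquad\log(0.5+0.6e^{-v})\le\Lambda(v)\le\log\Big(0.5+\frac{0.6}{\sqrt{1+2v}}\Big),$$

where both bounds follow from Jensen's inequality. Thus $\Lambda(v)>0$ for $v<0.18$ and $\Lambda(v)<0$ for $v>0.22$. Table 1 shows that correlation can act in either direction.

**Table 1.** Effect of error correlation at a fixed marginal error law.

| $(a,b)$ | $\tau^2$ | $\rho$ | $v$ | Stationary solution |
|---|---|---|---|---|
| $(-0.5,-0.6)$ | 0.25 | 0 | 0.333 | yes |
| $(-0.5,-0.6)$ | 0.25 | 0.9 | 0.141 | no |
| $(0.5,0.6)$ | 0.09 | 0 | 0.120 | no |
| $(0.5,0.6)$ | 0.09 | 0.9 | 0.283 | yes |

## 5. Conclusions

Under (A1) and (A2), almost every model (1.1) has tails of Gaussian or log-normal type, and the log-normal constant is determined by the coefficients alone. The asymptotics are logarithmic and may set in only at very high levels when the errors are small. We have not determined the exact tail when $\varrho=1$, or whether (A4) can be dropped from Theorem 3.2. Uniqueness and mixing of the stationary solution are not addressed.

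## Appendix

### A. Proof of the main results

**Notation.** We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive constants that may change from line to line. For a fixed horizon $T$, put $R=|\mathbf S_0|$ and $\epsilon^*=\max_{1\le t\le T}|\epsilon_t|$. Constants may depend on $T$. Since the coefficients are bounded,

$$|\mathbf S_t|\le C(R+\epsilon^*),\qquad0\le t\le T.\tag{A.1}$$

The first lemma is the usual drift and Krylov–Bogolyubov argument.

**Lemma 1.** *Assume (A1). Let $F\ge0$ be continuous, with $F(\mathbf x)\to\infty$ as $|\mathbf x|\to\infty$. Suppose that every solution satisfies*

$$\mathbb E\{F(\mathbf S_T)\mid\mathcal F_0\}\le qF(\mathbf S_0)+\mathbb E\{H(\epsilon^*)\mid\mathcal F_0\},$$

*where $0<q<1$, $H\ge0$ and $\mathbb EH(\epsilon^*)<\infty$. Then a stationary solution exists, and every stationary solution has $\mathbb EF(\mathbf S_0)<\infty$.*

*Proof.* For $E=\{|\mathbf S_0|\le K\}$, iteration gives $\limsup_k\mathbb E\{1_EF(\mathbf S_{kT})\}\le C$, with $C$ independent of $K$. For a stationary solution this yields $\mathbb E\min\{F(\mathbf S_0),m\}\le m\mathbb P(E^c)+C$. Let $K\to\infty$ and then $m\to\infty$.

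For existence, start from $Y_t=0$ for $t\le0$. The same bound and (A.1) make the laws of $Y_t$ tight. The averages of the shifted laws of $(Y_t,\epsilon_t,e_t)_{t\in\mathbb Z}$ thus have a stationary weak limit point. The law of the errors, the continuous relation (1.1), and the independence of $e_{t+1}$ from the past all pass to the limit. □

**Lemma 2.** *Consider a sequence of paths of (1.1) on $[0,T]$ with $R\to\infty$ and $\epsilon^*/R\to0$. Along a subsequence, $(\mathbf S_t/R,G(Y_{t-1}))$ converges to an orbit $(\mathbf x_t,g_t)$ with $|\mathbf x_0|=1$. If $\kappa_t/R\to0$, then $g_t$ may be replaced by zero.*

*Proof.* Use (A.1) to extract a subsequence, and pass to the limit in (2.1). If $g_t>0$, then $Y_{t-1}$ stays bounded, so $y_{t-1}=0$. □

**Lemma 3.** *Assume (A1), and fix a stationary solution and $\zeta>0$. There is $C'$ such that, for every $n$, the following holds on an event in $\mathcal F_0$ of probability at least $1-\zeta$. We have $|\mathbf S_0|\le C'$, and the conditional density of $(Y_1,\dots,Y_n)$ at any point is at least*

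$$\exp\Big(-C'n-\lambda_-^{-1}\sum_{t=1}^n\epsilon_t^2\Big),$$

*where the $\epsilon_t$ are the errors that generate this point.*

*Proof.* Given $\mathcal F_0$, the vector $(\epsilon_1,\dots,\epsilon_n)$ is Gaussian, and its mean $\boldsymbol\mu$ satisfies $\mathbb E|\boldsymbol\mu|^2\le\lambda_+n$. The conditional variance of $\sum_{t=1}^nc_t\epsilon_t$ is the infimum of its variance after subtracting finite combinations of earlier errors. It therefore lies between $\lambda_-\sum c_t^2$ and $\lambda_+\sum c_t^2$. The map from errors to responses is triangular with unit Jacobian. Now restrict to $\{|\mathbf S_0|\le K,\ |\boldsymbol\mu|^2\le Kn\}$ with $K$ large. □

The next lemma bounds the probability of following an orbit. The difficulty comes from times at which the orbit is near zero but hardly switches. Let

$$N_\delta=\#\{0\le t<n:\ |y_t|\le\delta|\mathbf x_t|,\ g_{t+1}\le\delta\}.$$

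**Lemma 4.** *Let $0<\delta<1$ and $L\ge1$. Consider an orbit of length $n\ge p$ with $|\mathbf x_0|\le1$ and $\max_t|\mathbf x_t|\le e^L$. On the event of Lemma 3,*

$$-\log\mathbb P\big(|\mathbf S_n-\mathbf x_n|\le C\sqrt L\mid\mathcal F_0\big)\le\sum_{t<n}w(g_{t+1})\log(1+|\mathbf x_t|)+C(N_\delta+1)L+C''n.$$

*The constants do not depend on the orbit or on $L$, and $C$ does not depend on $\delta$ or $\zeta$.*

*Proof.* Set $g_{n+1}=0$, and define $d_t>0$ by $G(d_t)=1/(2+|\mathbf x_t|)$. Let $G^{-1}$ be the nonnegative inverse of $G$. For $1\le t\le n$, put

$$u_t=\begin{cases}\min\{d_t,G^{-1}(g_{t+1})\},&g_{t+1}>0,\\ \operatorname{sgn}(y_t)\max\{d_t,|y_t|\},&g_{t+1}=0,\end{cases}$$

with $\operatorname{sgn}(0)=1$. Let $I_t$ be the interval of length $(1+|\mathbf x_t|)^{-w(g_{t+1})}$ that starts at $u_t$ and points away from zero. Then

$$|G(u)-g_{t+1}|\le C/(1+|\mathbf x_t|),\qquad u\in I_t.\tag{A.2}$$

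This follows from monotonicity if $g_{t+1}=0$, from $1-G(u)\le\gamma u^2$ if $g_{t+1}=1$, and from the Lipschitz property of $G$ otherwise.

The displacement $h_t=|u_t-y_t|$ satisfies $h_t\le d_t\le C\sqrt L$. Suppose that $t<n$ is not counted in $N_\delta$. If $g_{t+1}>\delta$, then $h_t\le G^{-1}(\delta)$. Otherwise $|y_t|>\delta|\mathbf x_t|$, and $h_t>0$ forces $\delta|\mathbf x_t|<d_t$, which bounds $|\mathbf x_t|$ and hence $h_t$. Consequently,

$$\sum_th_t^2\le C_\delta n+C(N_\delta+1)L.$$

Let $Y_t\in I_t$ for all $1\le t\le n$. Then $|\mathbf S_n-\mathbf x_n|\le C\sqrt L$. Subtracting the orbit equation from (1.1) and using (A.2) gives

$$|\epsilon_t|\le C(1+h_t+\dots+h_{t-p}),\qquad t>p.$$

The first $p$ errors are bounded, because $\mathbf S_0$ and $\mathbf x_0$ are. Integrating the bound of Lemma 3 over $I_1\times\dots\times I_n$ proves the claim. □

To control $N_\delta$, we use a discrete analogue of the Schoenberg–Whitney condition for splines [15]. The switches play the role of knots.

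**Lemma 5.** *Assume (A2) and (A4).*

*(i) An orbit with all $\mathbf x_t\ne0$ has $N_0\le p-1$.*

*(ii) For every $\xi>0$ there are $\delta>0$ and $C$ such that every orbit with $|\mathbf x_n|\ge|\mathbf x_0|>0$ has $N_\delta\le\xi n+C$.*

*Proof.* (i) Let $I=\{1\le t\le n:g_t=0\}$ and $D=\{1-p\le s\le n:y_s\ne0\}$. We may assume that $I\ne\emptyset$. Put $c_0=1$, $c_j=-a_j$ for $1\le j\le p$, and $c_j=0$ otherwise. Then

$$\sum_{s\in D}c_{t-s}y_s=0,\qquad t\in I.\tag{A.3}$$

For $J\subset I$, let $D(J)$ consist of those $s\in D$ with $0\le t-s\le p$ for some $t\in J$. We claim that $|D(J)|>|J|$ for every nonempty $J$.

Take a minimal counterexample $J$. Each $D(\{t\})$ is nonempty because $\mathbf x_t\ne0$. Minimality then gives $|D(J)|=|J|$, and Hall's theorem gives a bijection $f:J\to D(J)$ with $0\le t-f(t)\le p$. Exchanging the values of an inverted pair preserves these inequalities, so the increasing bijection also satisfies them. Moreover, it is the unique minimizer of $\sum_t\{t-f(t)\}^2$.

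After the substitution $c_j=z^{j^2}$ for $0\le j\le p$, the expansion of $\det(c_{t-s})_{t\in J,s\in D(J)}$ therefore has a unique term of lowest degree. Thus the determinant is a nonzero integer polynomial in $\mathbf a$, and by (A4) it does not vanish. Now (A.3) forces $y_s=0$ on $D(J)$, a contradiction.

The claim gives $|D|\ge|I|+1$. Among $y_0,\dots,y_{n-1}$ there are exactly $n-|I|+N_0$ zeros, so $|D|\le p+|I|-N_0$. This proves (i).

(ii) Every ratio $|\mathbf x_t|/|\mathbf x_{t-1}|$ is at most $C_0$, and their product is at least one. For $0<\delta'<1$, at most $n\log C_0/\log(1/\delta')$ of the ratios are therefore below $\delta'$.

Split the orbit into blocks of $T$ steps. After normalization, the blocks with no ratio below $\delta'$ form a compact set of nonvanishing orbits. By (i) and compactness, there is $\delta=\delta(T,\delta')>0$ such that each of them contributes at most $p-1$ to $N_\delta$. Hence

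$$N_\delta\le\frac{(p-1)n}T+\frac{Tn\log C_0}{\log(1/\delta')}+T.$$

Choose $T$ large and then $\delta'$ small. □

**Proof of Theorem 3.1.** Choose $T$ with $M_T\le1/4$. By Lemma 2, there is $\delta>0$ such that $|\mathbf S_T|\le R/2$ whenever $1+\epsilon^*\le\delta R$. Together with (A.1), this shows that every path satisfies

$$|\mathbf S_T|\le\tfrac12|\mathbf S_0|+C(1+\epsilon^*).$$

Lemma 1 gives existence. For a stationary solution, backward iteration bounds $|\mathbf S_0|$ by a geometrically weighted sum of shifts of $C(1+\epsilon^*)$. This sum is sub-Gaussian by the triangle inequality for the sub-Gaussian norm. Conversely, $Y_t$ is the sum of $e_t$ and an independent variable, so $\mathbb P(|Y_t|>y)\ge\mathbb P(|e_t|>y)$. □

**Proof of Theorem 3.2.**

*Step 1: growth requires cost.* Fix $\theta>\chi$ and $0<\alpha<1/(2\theta)$, and put $\eta=1-2\alpha\theta$. For $\chi<\theta'<\theta$, all orbits satisfy $|\mathbf x_n|\le Ce^{\theta'W_n}|\mathbf x_0|$. Taking a geometric mean with (2.3), with a small weight on (2.3), gives $|\mathbf x_n|\le Ce^{\theta W_n-cn}|\mathbf x_0|$. We can thus fix $T$ such that

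$$|\mathbf x_T|\le\tfrac14e^{\theta(W_T-2)}|\mathbf x_0|\tag{A.4}$$

for all orbits.

Given $\delta>0$, call a time $1\le t\le T$ *active* if $|\kappa_t|\ge\delta R$. Put $w_t=0$ at inactive times. At active times, put $w_t=1/2$ if $G(Y_{t-1})>1-\delta$, and $w_t=1$ otherwise. Let $\Omega=\{\epsilon^*\le R^\eta\}$. There are $\delta$ and $R_0$ such that

$$|\mathbf S_T|\le\tfrac12\exp\Big\{\theta\Big(\sum_tw_t-2\Big)\Big\}R\qquad\text{on }\Omega\cap\{R\ge R_0\}.\tag{A.5}$$

Otherwise, take violating paths with $\delta\to0$, $R\to\infty$ and a common pattern $(w_t)$. Lemma 2 gives a limiting orbit with $w(g_t)\le w_t$ for every $t$, contrary to (A.4).

*Step 2: cost is improbable.* Fix this $\delta$, and work on $\Omega$ with $R$ large. Put $\hat{\mathbf S}_t=(0,Y_{t-2},\dots,Y_{t-p})^\top$, which is $\mathcal F_{t-2}$-measurable. At an active time, (A.1) gives $G(Y_{t-1})\ge\delta/C$. Hence, for a constant $K$,

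$$|Y_{t-1}|\le K,\qquad|\mathbf b^\top\hat{\mathbf S}_t|\ge\delta R/2.\tag{A.6}$$

Suppose that $t\ge2$ is active and is not the last active time. There is then a least $k\ge0$ with $|Y_{t+k}|\le R^\eta$, and $t+k<T$. For $t<s\le t+k$, we have $|\kappa_s|\le CR\exp(-\gamma R^{2\eta})\le1$. Iterating (2.1) gives

$$\big|\boldsymbol\iota^\top\mathbf A^{k+1}\hat{\mathbf S}_t+\psi_kG(Y_{t-1})\mathbf b^\top\hat{\mathbf S}_t\big|\le CR^\eta.\tag{A.7}$$

Let $E_t(1/2)$ be the event that (A.6) holds and (A.7) holds for some $0\le k<T$. Let $E_t(1)=E_t(1/2)\cap\{G(Y_{t-1})\le1-\delta\}$. Both events belong to $\mathcal F_{t-1}$. By (A3), they confine $G(Y_{t-1})$ to at most $T$ intervals of length $CR^{\eta-1}$, determined by $\mathcal F_{t-2}$.

Given $\mathcal F_{t-2}$, the variable $Y_{t-1}$ is normal with variance $\sigma^2$. Also $|G'(u)|\ge c|u|$ on $[-K,K]$, and $E_t(1)$ keeps $Y_{t-1}$ away from zero. Therefore

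$$\mathbb P\{E_t(w)\mid\mathcal F_{t-2}\}\le CR^{-w(1-\eta)},\qquad w\in\{\tfrac12,1\}.$$

Let $J$ be the sum of $w_t$ over the active times other than time 1 and the last active time. Then $J\ge\sum_tw_t-2$. Successive conditioning, followed by a sum over the finitely many patterns, yields

$$\mathbb P(\Omega,\ J=j\mid\mathcal F_0)\le CR^{-j(1-\eta)}.\tag{A.8}$$

*Step 3: the upper bound.* Let $F(\mathbf x)=\exp\{\alpha(\log^+|\mathbf x|)^2\}$. By (A.5), on $\Omega$ we have

$$F(\mathbf S_T)\le CF(\mathbf S_0)R^{2\alpha(\theta J-\log2)}.$$

Since $2\alpha\theta=1-\eta$, (A.8) gives

$$\mathbb E\{F(\mathbf S_T)1_\Omega\mid\mathcal F_0\}\le CR^{-2\alpha\log2}F(\mathbf S_0)\le\tfrac12F(\mathbf S_0)$$

for $R\ge R_0$, after enlarging $R_0$. If $R<R_0$ or $\Omega$ fails, (A.1) gives $F(\mathbf S_T)\le\exp\{C\log^2(2+\epsilon^*)\}$, which is integrable.

Lemma 1 now gives existence and $\mathbb EF(\mathbf S_0)<\infty$. Markov's inequality proves (3.1), since $\alpha$ can be any positive number below $1/(2\chi)$.

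*Step 4: the lower bound.* Assume (A4) and $\varrho>1$. Fix $0<\theta<\chi$, and let $L$ be large. By (2.2), there is an orbit along which $\log|\mathbf x_t|-\theta W_t$ rises at least $L$ above its initial value. Stop it at a time $n$ where this quantity is largest, and scale it so that $|\mathbf x_n|=e^L$. Then $|\mathbf x_0|\le1$ and

$$\log|\mathbf x_t|\le L-\theta(W_n-W_t),\qquad t\le n.\tag{A.9}$$

Discard the part before the last time at which $|\mathbf x_t|\le1$, and relabel that time as zero. Now $|\mathbf x_1|>1$, so (A.9) gives $W_n\le L/\theta+1$. Then (2.3) gives $n=O(L)$. Also $n\ge p$ for large $L$. Comparing the sum with an integral, we obtain

$$\sum_{t<n}w(g_{t+1})\log(1+|\mathbf x_t|)\le W_n\log2+\int_0^\infty(L-\theta s)_+\,ds=\frac{L^2}{2\theta}+O(L).$$

Apply Lemmas 4 and 5(ii) with $\xi$ arbitrarily small, and let $\theta\uparrow\chi$. On the event of Lemma 3, and for a suitable $n=O(L)$, this gives

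$$\mathbb P(|\mathbf S_n|\ge e^L/2\mid\mathcal F_0)\ge\exp\Big\{-(1+o(1))\frac{L^2}{2\chi}\Big\}.\tag{A.10}$$

Since $\mathbb P(|\mathbf S_n|>y\sqrt p)\le p\,\mathbb P(|Y_0|>y)$, the first limit in (3.2) follows.

*Step 5: the maximum.* The upper bound follows from (3.1) and a union bound. For the lower bound, take $L=(1-h)\sqrt{2\chi\log N}$ with $0<h<1$. Divide the sample into $m=\lfloor N/n\rfloor$ blocks of length $n$.

With probability at least $1-2\zeta$, the shifted event of Lemma 3 holds at the start of at least half of the blocks. By (A.10), each such block reaches $e^L/2$ with conditional probability at least $N^{h-1}$, for large $N$. The probability that no block does so is at most $2\zeta+(1-N^{h-1})^{m/2}=2\zeta+o(1)$. Both $\zeta$ and $h$ are arbitrary. □

**Proof of Corollary 3.3.** Each $M_n$, and hence $\varrho$, is upper semicontinuous in $(\mathbf a,\mathbf b)$. Replacing $(a_j,b_j)$ by $(s^ja_j,s^jb_j)$ turns an orbit $y_t$ into $s^ty_t$, and so multiplies $\varrho$ by $s$. The uncountably many disjoint sets $\{\varrho=s\}$, $s>0$, are thus invertible linear images of one another, and each is null. The dichotomy now follows from Theorems 3.1 and 3.2. The open set $\{\varrho<1\}$ contains the origin.

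For the other case, the sequence $y_{2k}=z^k$, $y_{2k+1}=0$ is an orbit whenever, for some $g\in(0,1)$,

$$\sum_{j\text{ odd}}a_jz^{-(j-1)/2}=0,\qquad\sum_{j\text{ even}}(a_j+gb_j)z^{-j/2}=1.\tag{A.11}$$

For the coefficients of Example 4.2, padded with zeros, $z=-1.2$ is a simple root of the first equation and $g=13/15$. This solution and (A2) persist under small perturbations. Hence $\varrho\ge|z|^{1/2}>1$ on a nonempty open set satisfying (A2). □

**Proof of Theorem 3.4.** The function $\log|\beta|$ is bounded, Lipschitz, even and decreasing on $[0,\infty)$, and $|\beta|\ge|a|>0$.

(i) Suppose that a stationary solution exists. Add a constant $H$ to $\epsilon_0$, keep all other errors, and recompute $Y_t$ for $t\ge0$. This shifts $(e_t)_{t\ge0}$ by the square summable sequence $(H\pi_t)$. By the Cameron–Martin theorem, the new and old paths have equivalent laws. A stationary sequence tends to infinity with probability zero. It therefore suffices to show that the new path has $|Y_{2k}|\to\infty$ once $H$ exceeds a finite random level.

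Let $Q_k=\sum_{i\ge0}a^i\epsilon_{2k-1-2i}$, $D_k=|Y_{2k-1}-Q_k|$ and $\ell=\Lambda(v)/2$. Choose $K>0$ with $q=|a|+|b|G(K)<1$. Suppose inductively that $|Y_{2i}|\ge Ke^{\ell i}$ for $0\le i\le k$. For these $i$,

$$D_{i+1}\le qD_i+|b|G(Ke^{\ell i})|Q_i|.$$

Thus $\sum_{i\le k+1}D_i$ is bounded by a finite random variable that depends on neither $H$ nor $k$. The ergodic theorem for $(Q_i)$ and the Lipschitz property give

$$P_i:=\prod_{l=1}^i|\beta(Y_{2l-1})|\ge c_*e^{\ell i},\qquad i\le k+1,$$

where the random constant $c_*>0$ also depends on neither $H$ nor $k$. Hence

$$|Y_{2k+2}|\ge P_{k+1}\Big(|Y_0|-c_*^{-1}\sum_{i\ge1}e^{-\ell i}|\epsilon_{2i}|\Big)\ge Ke^{\ell(k+1)}$$

for all $H$ above a level that does not depend on $k$. This closes the induction.

(ii) Take $T=2k$, and here let $R=|\mathbf S_0|_\infty$. Suppose that $R$ is large and $\epsilon^*\le\sqrt R$. The responses with the same time parity as the larger coordinate of $\mathbf S_0$ stay above $cR$ in absolute value up to time $T$. The other responses therefore agree, up to a uniform $o(1)$, with the solution of $U_t=aU_{t-2}+\epsilon_t$ having the same initial value. Since $|a|\le|\beta|$,

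$$|\mathbf S_T|_\infty\le R\{\Pi+o(1)\},\qquad\Pi=\prod|\beta(U_t)|,$$

where the product is over the $k$ times in $[0,T-1]$ of the second parity.

Given $\mathcal F_0$, the variable $U_t$ is normal with a nonrandom variance $v_t\to v$. As $\log|\beta|$ is even and unimodal, its conditional expectation at $U_t$ is at most $\Lambda(v_t)$, whatever the conditional mean. For large $k$ we thus have $\mathbb E(\log\Pi\mid\mathcal F_0)\le-1$. Since $\log\Pi$ is bounded, $\mathbb E(\Pi^s\mid\mathcal F_0)\le1-s/2$ for some $s\in(0,1)$. When $R$ is bounded or $\epsilon^*>\sqrt R$, (A.1) gives $|\mathbf S_T|\le C(1+\epsilon^*)^2$. Lemma 1 with $F(\mathbf x)=|\mathbf x|_\infty^s$ gives existence.

If $|a+b|>1$, choose $u_0>0$ with $|\beta(u_0)|>1$, and take $K$ large. Consider the paths of length $2n$ with

$$Y_{2i-1}\in[0,u_0],\qquad Y_2\in[K,K+1],\qquad Y_{2i+2}-\beta(Y_{2i+1})Y_{2i}\in[0,1].$$

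They have total volume $u_0^n$, and along them $|Y_{2n}|\ge e^{cn}$. Their errors are bounded on the event of Lemma 3, so their probability is at least $e^{-Cn}$. This proves the polynomial lower bound. □

**Proof of Theorem 3.5.** Put $s=a_1+a_2+a_3<1$. Then (A2) holds, and $0<a_1\psi_{k-1}\le\psi_k\le s$ for $k\ge1$, so (A3) holds. The equations (A.11) are solved by $z=-r$ and $g^*=-(r+a_2)/b_2\in(0,1)$. The resulting orbit grows by the factor $r$ per unit cost, so $\chi\ge\log r$.

For the reverse inequality, consider successive switches $t$ and $t'=t+k+1$ of any orbit. Put $z=y_{t-2}$, $z'=y_{t'-2}$ and $\psi_{-1}=0$. Then

$$y_{t+i}=\psi_iy_t+a_3\psi_{i-1}z\quad(0\le i\le k),\qquad y_{t+k}=0.$$

Hence $|y_t|\le r|z|$. If $k=0$, then $z'=0$. Otherwise,

$$z'=\big(a_3\psi_{k-2}-a_3\psi_{k-1}^2/\psi_k\big)z.$$

For $k=1$ the factor is $-r$. For $k\ge2$ it is a difference of two numbers in $[0,1]$, because $a_3\psi_{k-1}^2/\psi_k\le rs\le1$.

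As long as $z\ne0$, a switch lying between two gaps with $k=1$ must have $g_t=g^*$. A maximal run of $j$ such gaps therefore involves $j+1$ switches of total cost at least $j$, and different runs share no switch. It follows that $|\mathbf x_t|\le Cr^{W_n}|\mathbf x_0|$ at every switch but the last. The remainder of the orbit contains at most one switch, so (2.3) extends the bound to $\mathbf x_n$. Thus $\chi=\log r$.

Theorem 3.2 gives existence and the upper bounds. For the lower bounds, follow the orbit given by (A.11) from size at most one to size $e^L$, ending at an even time. It has $n=O(L)$, and $N_\delta=0$ for a fixed small $\delta$. Moreover,

$$\sum_{t<n}w(g_{t+1})\log(1+|\mathbf x_t|)=\frac{L^2}{2\log r}+O(L).$$

Lemma 4 gives (A.10), and (3.2) follows as before. □
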